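# Offline Multi-Objective Bandits: A Short Proof of the OffMOB Bound for Fixed λ₀, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) state a sub-optimality bound for OffMOB, a pessimistic neural algorithm for offline multi-objective bandits. They assume that the neural tangent kernel (NTK) matrix has least eigenvalue at least a constant $\lambda_0$. For bounded rewards, we prove their inequality in a few lines, with no analysis of training and no concentration inequality. The leading constant depends on the reward range and on the ratio of $\lambda_0$ to the regularization parameter. This dependence cannot be removed: with two actions, one objective and $\lambda_0\le1/2$, no learner improves our constant by more than a factor of nine. The inequality does not imply convergence, and its version with a constant independent of $\lambda_0$ is false. For bounded rewards of bounded kernel norm, we recover the intended rate with a different, exponential-weights learner, at the price of a coverage factor in the confidence term.

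## 1 Introduction

Logged decisions often have to be judged by several criteria at once, such as the benefit and the cost of a treatment. Cheng et al. (2026) model this as an offline contextual bandit with vector rewards. Their algorithm, OffMOB, fits one network per objective and minimizes a pessimistic Tchebycheff loss. Their main result (Theorem 2 of their paper) states that, with probability $1-\delta$, its sub-optimality is $O(\mathcal B)$, where

$$
\mathcal B=m\kappa\sqrt{\frac{\tilde d\log(nK/\lambda)}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}. \tag{1}
$$

Here there are $n$ samples, $K$ actions and $m$ objectives. The number $\kappa$ measures coverage, $\lambda$ is the regularization parameter, and $\tilde d$ is the effective dimension of an NTK matrix $\mathbf H$ satisfying $\mathbf H\succeq\lambda_0\mathbf I$.

The published paper contains no proof. The nearest argument we know is the single-objective analysis of Nguyen-Tang et al. (2022), which studies stochastic gradient descent on wide networks. This raises two questions: (i) *How much of that analysis does (1) require?* (ii) *Can the hidden constant be independent of $\lambda_0$?* The second matters because, in a fixed input dimension, the least eigenvalue of $\mathbf H$ tends to zero as $n$ grows.

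Our contributions are as follows.

- **A short proof (Theorem 1).** For bounded rewards and constant $\lambda_0/\lambda$, the stated bound follows from one determinant estimate. It covers the unmodified algorithm at every width and tuning. The reason is that $\mathcal B$ is then bounded away from zero.
- **A convergent replacement (Theorem 2).** If the rewards also have bounded kernel norm, a different learner attains the first term of (1) with $\sqrt{m\kappa}$ in place of $m\kappa$ and with no $\lambda_0$. The second term gains a factor $\sqrt\kappa$.
- **Limits (Theorem 3).** No learner satisfies (1) with a constant independent of $\lambda_0$ and $\kappa$, even for linear rewards. In the basic case $m=1$, $K=2$, $\lambda_0\le 1/2$, the constant in Theorem 1 is optimal up to a factor of nine.

Thus we prove the inequality as stated, with $\lambda_0$ a constant. We do not prove the convergence of OffMOB that Cheng et al. infer from it. Theorem 3(c) shows that the inferred rate fails for a broad range of tunings.

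## 2 Problem Setting

### 2.1 Offline Multi-Objective Contextual Bandits

The dataset is $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t\le n}$. Each context $x_t=(x_{t,a})_{a\in[K]}$ is drawn from $\rho$ independently of $\mathcal D_{t-1}$. Its components are unit vectors of the form $(v,v)\in\mathbb R^d$. The action is drawn from an unknown behavior policy $\mu(\cdot\mid\mathcal D_{t-1},x_t)$. With $u_t=x_{t,a_t}$, the rewards are

$$r_{t,i}=h_i(u_t)+\xi_{t,i},\qquad i\in[m].$$

Each $\xi_{t,i}$ is $R$-subgaussian given $(\mathcal D_{t-1},x_t,a_t)$. The coordinates of the noise may be dependent.

We assume that, on the support of $\rho$, each $h_i$ takes values in an interval of length $B$. Cheng et al. leave the reward scale implicit, but some scale is necessary: multiplying the rewards by a constant changes sub-optimality and leaves (1) unchanged. Nguyen-Tang et al. take $h\in[0,1]$.

### 2.2 Tchebycheff Sub-optimality

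A policy $\pi$ maps a context $x$ and a preference $w\in\Delta^{m-1}$ to a distribution $p\in\mathcal P$ over actions. The set $\mathcal P$ may consist of all distributions or only of point masses. Our theorems hold under both conventions.

Let $z_i^*(x)=\max_a h_i(x_a)$ be the ideal point, and define

$$
\ell_h(x,p,w)=\max_i w_i\Big(z_i^*(x)-\sum_a p_ah_i(x_a)\Big),\qquad
J_h(\pi)=\mathbb E_{x,w}\,\ell_h(x,\pi(x,w),w), \tag{2}
$$

where $x\sim\rho$ and $w$ is uniform on the simplex. Let $\pi^*$ minimize $\ell_h$ pointwise. Then $\mathrm{SubOpt}(\pi)=J_h(\pi)-J_h(\pi^*)$.

### 2.3 Networks and Their Kernel

The networks have depth $L$, width $M$ and ReLU activation $\sigma$:

$$f_W(u)=s\,W_L\sigma(\cdots\sigma(W_1u)).$$

Cheng et al. use $s=1$, while Nguyen-Tang et al. use $s=\sqrt M$. Let $k$ be the NTK of Definition 3 in Cheng et al., and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). The proofs of Theorems 1 and 2 work for any continuous positive semidefinite kernel. Section 5 uses the explicit formula for $L=2$.

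## 3 Learning Algorithms

### 3.1 OffMOB

All $m$ networks start from a shared $W^{(0)}$. Its hidden layers are block diagonal, with two identical blocks of $N(0,4/M)$ entries. Its output layer is $(\omega,-\omega)$, with $N(0,2/M)$ entries. Hence $f_{W^{(0)}}=0$ on all contexts.

In round $t$, network $i$ takes a gradient step of size $\eta_t$ on

$$\tfrac12(f_W(u_t)-r_{t,i})^2+\tfrac{M\lambda}{2}\|W-W^{(0)}\|_F^2 .$$

Let $\Lambda^i=\lambda I+M^{-1}\sum_t\nabla f_{W_i^{(t-1)}}(u_t)\nabla f_{W_i^{(t-1)}}(u_t)^\top$. The returned policy chooses the action minimizing

$$
\max_i w_i\big(z_i^*(x)-f_{W_i^{(n)}}(x_a)+\beta\, b_i(x_a)\big),\qquad
b_i(u)=M^{-1/2}\|\nabla f_{W_i^{(n)}}(u)\|_{(\Lambda^i)^{-1}}. \tag{3}
$$

We break ties by action index. Since OffMOB uses the ideal point $z^*$, we give it to every learner below.

### 3.2 Pessimistic Exponential Weights

This learner is needed only for Theorem 2, where $h_i\in[0,1]$. For a candidate $f=(f_1,\dots,f_m)$, define $\ell_f$ and $J_f$ as in (2), keeping $z^*$ and replacing $h_i(x_a)$ by $f_i(x_a)$ clipped to $[0,1]$.

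Let $Q_1$ be the law of $m$ independent centered Gaussian processes with covariance $k/\lambda$. Put $\bar R=\max(1,R)$ and $\alpha=1/(4\bar R^2)$.

> **Algorithm 1** (parameter $\gamma\in(0,1]$). For $t=1,\dots,n$:
>
> 1. Set $\pi_t(x,w)\in\arg\min_{p\in\mathcal P}\mathbb E_{f\sim Q_t}\ell_f(x,p,w)$.
> 2. Update
> $$Q_{t+1}(df)\propto\exp\Big(-\frac\alpha m\sum_i(f_i(u_t)-r_{t,i})^2+\gamma\,\mathbb E_w\ell_f(x_t,\pi_t(x_t,w),w)\Big)Q_t(df).$$
>
> **Output:** a policy drawn uniformly from $\pi_1,\dots,\pi_n$.

The second term in the exponent favors models under which the current policy does badly. We make no claim of computational efficiency.

## 4 Generalization Analysis

Let $\mathbf H$ be the Gram matrix of $k$ on the $nK$ vectors $x_{t,a}$, and put

$$\Gamma=\log\det(\mathbf I+\mathbf H/\lambda),\qquad \tilde d=\frac{\Gamma}{\log(1+nK/\lambda)}.$$

Whenever (1) is used we take $nK\ge2\lambda$, which keeps its logarithm positive. Besides the input structure in Section 2.1, Cheng et al. make two assumptions.

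**Assumption 1.** $\mathbf H\succeq\lambda_0\mathbf I$ for a constant $\lambda_0>0$.

**Assumption 2.** Almost surely, $\pi^*(a\mid x_t,w)\le\kappa\,\mu(a\mid\mathcal D_{t-1},x_t)$ for all $t$, $a$ and $w$.

Assumption 1 is a condition on the realized dataset. Summing Assumption 2 over $a$ gives $\kappa\ge1$.

### 4.1 The OffMOB Bound

**Theorem 1.** *Let the mean rewards have range at most $B$, let $nK\ge2\lambda$, and let Assumptions 1 and 2 hold. Then every policy $\pi$, and in particular the output of OffMOB at any width and tuning, satisfies*

$$
\mathrm{SubOpt}(\pi)\le C_*\sqrt{\frac{\tilde d\log(nK/\lambda)}{n}}\le C_*\mathcal B,
\qquad C_*=B\sqrt{\frac{2}{K\log(1+\lambda_0/\lambda)}}.
$$

*Proof.* All $nK$ eigenvalues of $\mathbf H$ are at least $\lambda_0$, and $\log y\ge\frac12\log(1+y)$ for $y\ge2$. Therefore

$$\tilde d\log(nK/\lambda)\ \ge\ \frac\Gamma2\ \ge\ \frac{nK}2\log(1+\lambda_0/\lambda).$$

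So the middle expression in the theorem is at least $B$. Since $0\le\ell_h\le B$, we have $\mathrm{SubOpt}(\pi)\le B$. The last inequality follows from $m\kappa\ge1$. ∎

The constant does not depend on $n$, $m$, $\kappa$, $\delta$, $R$, $L$ or $M$, and it decreases with $K$. If $\lambda\le K\lambda_0$, then $K\log(1+\lambda_0/\lambda)\ge\log2$, so $C_*<2B$.

A bound that every policy satisfies says nothing about learning. Deb et al. (2024) made the corresponding observation for worst-case regret bounds of online neural bandits. Theorem 3(a) shows that a longer proof could not remove the dependence on $\lambda_0$.

### 4.2 A Bound That Can Converge

**Theorem 2.** *Let $h_i\in[0,1]$ on the support of $\rho$ and $\|h_i\|_k\le S$ for all $i$, and let Assumption 2 hold. For $\delta\in(0,1)$, set*

$$\hat q=\Big\lceil\tfrac m2(\Gamma+\lambda S^2)+\log\tfrac1\delta\Big\rceil,\qquad \gamma_q=\min\Big(1,\sqrt{\tfrac{\alpha q}{\kappa n}}\Big).$$

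*With probability at least $1-\delta$, Algorithm 1 with $\gamma=\gamma_{\hat q}$ satisfies*

$$\frac1n\sum_{t=1}^n\mathrm{SubOpt}(\pi_t)\le12\bar R\sqrt{\frac{\kappa\hat q}{n}}.$$

The NTK has $k(u,u)\ge1$, so $nK\ge2\lambda$ gives $1\le\Gamma\le2\tilde d\log(nK/\lambda)$. The bound is then

$$O\left(\sqrt{\frac{m\kappa\,\tilde d\log(nK/\lambda)}n}+\sqrt{\frac{\kappa\log(1/\delta)}n}\right),$$

with a constant depending only on $R$ and $\lambda S^2$. With the other parameters fixed, it tends to zero whenever $\Gamma=o(n)$. Adaptive logging is allowed, and Assumption 1 is not needed.

*Proof.* We bound the normalizing constant of the weights from above and from below. Fix a deterministic $\gamma\in(0,1]$, and write $\mathbb E_{t-1}$ for expectation given $\mathcal D_{t-1}$. With $y_i=f_i-h_i$, define

$$
\begin{aligned}
e_f(u)&=\tfrac1m\textstyle\sum_i\min(1,y_i(u)^2),\\
D_t(f)&=\mathbb E_w(\ell_f-\ell_h)(x_t,\pi_t(x_t,w),w)\in[-1,1],\\
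U_t(f)&=\exp\Big(\tfrac\alpha m\textstyle\sum_i\big(2\xi_{t,i}y_i(u_t)-y_i(u_t)^2\big)+\gamma D_t(f)\Big).
\end{aligned}
$$

The update factor of Algorithm 1 equals $U_t(f)$ up to a factor that does not depend on $f$. Hence $Z_t=\mathbb E_{Q_1}[U_1\cdots U_t]$ satisfies $Z_0=1$ and $Z_t/Z_{t-1}=\mathbb E_{Q_t}U_t$.

*Step 1: coverage.* Two maxima differ by at most the largest difference of their entries. Jensen's inequality and $w_i^2\le w_i$ then give

$$(\ell_f-\ell_h)(x,p,w)^2\le\sum_ap_a\sum_iw_i\min(1,y_i(x_a)^2).$$

Use $p_a\le1$ for $\pi_t$ and Assumption 2 for $\pi^*$, then average with $\mathbb Ew_i=1/m$. This yields

$$
D_t(f)^2\le\sum_ae_f(x_{t,a}),\qquad
J_f(\pi^*)-J_h(\pi^*)\le\sqrt{\kappa\,\mathbb E_{t-1}e_f(u_t)}. \tag{4}
$$

*Step 2: upper bound on $Z_n$.* For an $R$-subgaussian $\xi$ and a real $y$,

$$\mathbb Ee^{\alpha(2\xi y-y^2)}\le e^{-\alpha y^2/2}\le1-\tfrac\alpha4\min(1,y^2).$$

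The exponential of an average over $i$ is at most the average of the exponentials. Also $\frac13\le e^{\gamma D_t}\le1+\gamma D_t+\gamma^2$. Thus

$$\mathbb E[U_t(f)\mid\mathcal D_{t-1},x_t,a_t]\le1+\gamma D_t(f)+\gamma^2-\tfrac\alpha{12}e_f(u_t).$$

We have $\mathbb E_{t-1}D_t(f)=J_f(\pi_t)-J_h(\pi_t)$, and the choice of $\pi_t$ gives $\mathbb E_{Q_t}J_f(\pi_t)\le\mathbb E_{Q_t}J_f(\pi^*)$. By (4),

$$\mathbb E_{Q_t}\mathbb E_{t-1}D_t(f)\le-\mathrm{SubOpt}(\pi_t)+\mathbb E_{Q_t}\sqrt{\kappa\,\mathbb E_{t-1}e_f(u_t)}.$$

Since $\gamma\sqrt{\kappa z}-\alpha z/12\le3\kappa\gamma^2/\alpha$ for all $z\ge0$, we obtain

$$\mathbb E_{t-1}[Z_t/Z_{t-1}]\le\exp\big(-\gamma\,\mathrm{SubOpt}(\pi_t)+\gamma^2(1+3\kappa/\alpha)\big).$$

The policy $\pi_t$ is determined by $\mathcal D_{t-1}$. Dividing $Z_t$ by the product of the first $t$ right-hand sides therefore gives a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta'$,

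$$\gamma\sum_t\mathrm{SubOpt}(\pi_t)\le n\gamma^2(1+3\kappa/\alpha)-\log Z_n+\log(1/\delta'). \tag{5}$$

*Step 3: lower bound on $Z_n$.* Fix the data, and regard each $y_i$ as the vector of its $nK$ values at the points $x_{t,a}$. From $\gamma D_t\ge-\gamma^2-D_t^2/4$, the first inequality in (4) and $\alpha\le1/4$,

$$\sum_t\log U_t\ge-n\gamma^2+\sum_i\big(\langle c_i,y_i\rangle-\tfrac12\|y_i\|^2\big),$$

where the vectors $c_i$ do not depend on $f$.

The vector of values of $h_i$ is $\mathbf H^{1/2}v$ for some $\|v\|\le S$. So under $Q_1$ we may write $y_i=\mathbf H^{1/2}(\theta-v)$ with $\theta\sim N(0,\mathbf I/\lambda)$. Shifting the Gaussian by $v$ gives, for a fixed vector $c'$,

$$
\mathbb E_{Q_1}e^{\langle c_i,y_i\rangle-\|y_i\|^2/2}
=e^{-\lambda\|v\|^2/2}\,\mathbb E_\theta e^{\langle c',\theta\rangle-\theta^\top\mathbf H\theta/2}
\ge e^{-\lambda S^2/2}\det(\mathbf I+\mathbf H/\lambda)^{-1/2}.
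$$

The inequality uses the symmetry $\theta\mapsto-\theta$ and $\cosh\ge1$. By independence over $i$,

$$-\log Z_n\le n\gamma^2+\tfrac m2(\Gamma+\lambda S^2). \tag{6}$$

*Step 4: tuning.* Apply (5) with $\gamma=\gamma_q$ and $\delta'=\delta e^{-q}$ for every integer $q\ge1$. With probability at least $1-\delta$ all these inequalities hold, including the one for $q=\hat q$. By (6) and $2\le\kappa/\alpha$,

$$\frac1n\sum_t\mathrm{SubOpt}(\pi_t)\le\frac{4\kappa\gamma_{\hat q}}\alpha+\frac{2\hat q}{n\gamma_{\hat q}}.$$

If $\gamma_{\hat q}<1$, the right side equals the claimed bound. Otherwise the claimed bound exceeds $1$ and holds trivially. ∎

If $\kappa$ is unknown, replace it by $1$ in $\gamma_q$. Step 4 then gives the bound $12\bar R\kappa\sqrt{\hat q/n}$.

## 5 Hard Instances

Say that a learner *attains the constant $C$* on a class of instances if, for every instance in the class, every $n\ge2\lambda/K$ and every $\delta\in(0,1)$,

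$$\Pr\big(\mathbf H\succeq\lambda_0\mathbf I\ \text{ and }\ \mathrm{SubOpt}(\hat\pi)>C\mathcal B\big)\le\delta .$$

**Theorem 3.** *Fix $\lambda>0$ and $L=2$. Consider noiseless instances with rewards in $[0,1]$ that satisfy Assumption 2. The input dimension, which does not appear in (1), may grow with $n$.*

*(a) Let $m=1$, $K=\kappa=2$ and $\lambda_0\le1/2$. No learner attains a constant smaller than $C_*/9$, where $B=1$.*

*(b) Let $m=1$ and $K=3$, and let the rewards be linear with $\|h\|_k\le2$. No learner attains a single constant for all $\lambda_0$ and $\kappa$.*

*(c) Let $m=K=\kappa=2$. Run OffMOB with any $\beta\ge0$ and any steps $0\le\eta_t\le1/(M\lambda)$. Suppose that $s=1$, or that $s=\sqrt M$ and $\lambda\ge48$. For each $n\ge2$ there are linear rewards with $\|h_i\|_k\le3$ and a context distribution such that, for all large $M$, with probability greater than $1/2$,*

$$\mathbf H\succeq\mathbf I/n,\qquad \Gamma=O(\log n),\qquad \mathrm{SubOpt}(\hat\pi)\ge1/90 .$$

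The three parts explain three changes in Theorem 2: the norm bound, the coverage factor in the confidence term, and the new learner.

### 5.1 Construction

For $L=2$ and a standard Gaussian vector $\zeta$,

$$k(u,v)=\langle u,v\rangle\,\mathbb E[\sigma'(\zeta^\top u)\sigma'(\zeta^\top v)]+2\,\mathbb E[\sigma(\zeta^\top u)\sigma(\zeta^\top v)].$$

On unit vectors this equals $\psi(\langle u,v\rangle)$, where

$$\psi(c)=\frac{3c(\pi-\arccos c)+2\sqrt{1-c^2}}{2\pi}.$$

We have $\psi(0)=1/\pi$, $\psi(1/2)<1$ and $\psi(1)=3/2$. Given $\lambda_0\le1/2$, choose $c\in(1/2,1)$ with $\psi(c)=3/2-\lambda_0$.

Let $N=200n^2$. Take orthonormal vectors $e_a$ and $e_{j,a}$, for $a\in[K]$ and $j\in[N]$, in the subspace $\{(v,v)\}$. Let $\rho$ be uniform on the $N$ contexts

$$x^{(j)}_a=\sqrt c\,e_a+\sqrt{1-c}\,e_{j,a}.$$

Let $E$ be the event that the logged contexts are distinct, so $\Pr(E)\ge0.99$. On $E$,

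$$\mathbf H=\lambda_0\mathbf I+\mathbf 1_n\mathbf 1_n^\top\otimes\big((\psi(c)-\psi(0))\mathbf I_K+\psi(0)\mathbf 1_K\mathbf 1_K^\top\big).$$

The second summand is positive semidefinite, with rank at most $K$ and trace at most $3nK/2$. Hence on $E$, Assumption 1 holds and

$$\tilde d\log(nK/\lambda)\le\Gamma\le nK\log\Big(1+\frac{\lambda_0}\lambda\Big)+K\log\Big(1+\frac{3nK}{2\lambda}\Big). \tag{7}$$

In particular, $\lambda_0=1/n$ gives $\Gamma=O(\log n)$.

Any vector $v\in\mathbb R^K$ of action rewards is realized by the linear function $h(u)=c^{-1/2}\langle u,\sum_av_ae_a\rangle$. Both summands of $k$ are positive semidefinite, and

$$\langle u,y\rangle=\mathbb E\big[\sqrt2\sigma(\zeta^\top u)\cdot\sqrt2\,\zeta^\top y\big].$$

It follows that $\|\langle\cdot,y\rangle\|_k\le\sqrt2\|y\|$, and so $\|h\|_k\le2\|v\|$. In every instance below, $z_i^*\equiv1$.

### 5.2 Proof of Theorem 3

**(a)** Log both actions uniformly. Draw independent uniform labels $a_j^*\in\{1,2\}$, and set $h(x^{(j)}_a)=\mathbf 1\{a=a_j^*\}$. Then

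$$\mathrm{SubOpt}(\hat\pi)\ge\frac1N\sum_{j\text{ not logged}}\big(1-\hat\pi(a_j^*\mid x^{(j)})\big).$$

Given the data and the learner's randomness, the summands are independent, lie in $[0,1]$ and have mean $1/2$. The right side thus has mean at least $0.49$ and variance at most $1/800$. By Chebyshev's inequality, $E\cap\{\mathrm{SubOpt}\ge1/3\}$ has probability above $0.9$. The same is therefore true for some fixed labeling.

Take $\delta=1/2$ and let $n\to\infty$ in (7). Any attained constant satisfies

$$\tfrac13\le2C\sqrt{2\log(1+\lambda_0/\lambda)}.$$

Hence $C\ge C_*/(6\sqrt2)>C_*/9$.

**(b)** Let $n\ge27$, $\kappa=n^{1/3}$, $\lambda_0=1/n$ and $\mu=(1/\kappa,1/\kappa,1-2/\kappa)$. Consider the two instances with action rewards $(1,0,0)$ and $(0,1,0)$.

With probability $\varepsilon=(1-2/\kappa)^n$, independently of $E$, only action 3 is logged. The data are then identical in the two instances. The two sub-optimalities of any policy sum to at least $1$. So in one of the instances, $E\cap\{\mathrm{SubOpt}\ge1/2\}$ has probability at least $\varepsilon/4$.

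Take $\delta=\varepsilon/5$. Then $\log(1/\delta)=O(n^{2/3})$, and (7) gives $\mathcal B=O(n^{-1/6}\sqrt{\log n})\to0$ on $E$.

**(c)** Log uniformly and take $\lambda_0=1/n$. Give action 1 the reward vector $(1,0)$ and action 2 the vector $(3/4,1)$. We show that the penalty keeps all predictions small, so the chosen action does not respond to $w_1$ on $[2/3,1]$.

Fix $n$ and let $M\to\infty$. The estimates below hold with probability tending to one, simultaneously over the $2N$ inputs.

*The predictions stay small.* Put $g_W=\nabla f_W/s$ and $\tau=4s/(M\lambda)=O(M^{-1/2})$. At initialization, the law of large numbers gives

$$\|W_1u\|^2\to2,\qquad\|W_2\|^2\to2,\qquad\|\sigma(W_1u)\|^2\to1,$$

where $W_1,W_2$ denote the two layers. On the Frobenius ball of radius $\tau$ about $W^{(0)}$, it follows that

$$\tfrac12\le\|g_W(u)\|\le3,\qquad|f_W(u)|\le3s\tau=\frac{12s^2}{M\lambda}\le\tfrac14 .$$

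With $\nu_t=\eta_tM\lambda\in[0,1]$, each network is updated by

$$W^{(t)}-W^{(0)}=(1-\nu_t)(W^{(t-1)}-W^{(0)})+\nu_t\,\frac{s\,(r_{t,i}-f_{W^{(t-1)}}(u_t))}{M\lambda}\,g_{W^{(t-1)}}(u_t).$$

If $W^{(t-1)}$ is in the ball, the vector multiplying $\nu_t$ has norm at most $\frac{15}4s/(M\lambda)<\tau$. By induction, all iterates stay in the ball.

*The two bonuses are comparable.* Within the ball, a hidden unit can change sign only if its initial preactivation is at most $M^{-5/6}$ in absolute value, or its preactivation moves by at least $M^{-5/6}$. The expected number of units of the first kind is $O(M^{2/3})$. There are at most $\tau^2M^{5/3}=O(M^{2/3})$ of the second kind.

All squared initial output weights are $O(M^{-1}\log M)$. So sign changes alter $g_W(u)$ by $o(1)$ in probability, and the remaining change is $O(\tau)$. Thus $g_W(u)-g_{W^{(0)}}(u)\to0$ uniformly on the ball, and consequently $\|\Lambda^1-\Lambda^2\|\to0$. Since $\lambda I\preceq\Lambda^i\preceq(\lambda+9n)I$ and $\|g_W\|\ge1/2$, we get $b_2/b_1\to1$.

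*The decision is wrong on an interval.* Let $A_i=1-f_{W_i^{(n)}}+\beta b_i$. The two estimates give $0<A_2\le2A_1$ at every input. For $w_1\ge2/3$, the score (3) therefore equals $w_1A_1(x_a)$. In each context, OffMOB chooses one action for all $w_1\in[2/3,1]$.

The true losses are $1-w_1$ and $w_1/4$, which cross at $w_1=4/5$. Hence

$$\mathrm{SubOpt}(\hat\pi)\ge\min\Big\{\int_{2/3}^{4/5}\big(1-\tfrac54w_1\big)dw_1,\ \int_{4/5}^1\big(\tfrac54w_1-1\big)dw_1\Big\}=\frac1{90}.$$

Intersecting with $E$ and using (7) completes the proof. ∎

## 6 Related Work

**Neural Bandits.** The effective dimension and Assumption 1 follow Zhou, Li, and Gu (2020). The closest precedent for Theorem 1 is Deb et al. (2024, Appendix A). They show that, under this assumption, the regret bounds of NeuralUCB and Neural Thompson Sampling are linear in the worst case. We claim no novelty for the idea that such bounds can be vacuous. Our additions are its application to (1) and the matching lower bound on the constant.

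OffMOB extends NeuraLCB (Nguyen-Tang et al. 2022). Theorem 4.1 in the arXiv version of that paper asserts a bound free of $\lambda_0$ for arbitrary rewards in $[0,1]$. The instances in Theorem 3(a) contradict it for small $\lambda_0$, so it cannot supply a proof of (1). Our arguments for (a) and (b) are standard no-free-lunch and two-point constructions (Devroye, Györfi, and Lugosi 1996). The count of sign changes in (c) is also standard (Allen-Zhu, Li, and Song 2019).

**Pessimism and Exponential Weights.** Algorithm 1 is a pessimistic counterpart of Feel-Good Thompson Sampling (Zhang 2022), and its analysis follows the same log-partition method. Nguyen-Tang and Arora (2023) use a pessimistically tilted posterior for adaptively collected offline data, within an actor-critic scheme. Zanette, Wainwright, and Brunskill (2021) show the advantage of pessimism over whole policies compared with pointwise bonuses. Step 3 adapts the Gaussian-process regret bound of Seeger, Kakade, and Foster (2008), and the averaged output is the usual online-to-batch conversion.

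**Multi-Objective Policy Learning.** Alizadeh et al. (2024) study pessimistic offline hypervolume optimization with propensity scores. Qiu et al. (2024) analyze Tchebycheff scalarization in reinforcement learning. The model and the sub-optimality criterion used here are those of Cheng et al. (2026).

## 7 Conclusion and Discussion

For bounded rewards and constant $\lambda_0/\lambda$, the OffMOB bound follows from a lower bound on a determinant. No argument can make its constant independent of $\lambda_0$. A convergent guarantee is available under a kernel norm bound, but we obtain it for a different learner and for an average of policies.

We have not determined whether OffMOB converges against deterministic comparators, for rewards of bounded norm, under tunings outside Theorem 3(c). Finding an efficient learner with the guarantee of Theorem 2 is another natural question.
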